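\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem*{restateMargin}{Restatement of Theorem~\ref{thm:margin}}
\newtheorem*{restateGauss}{Restatement of Theorem~\ref{thm:gauss}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\ST}{ST}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Simpler Analysis of Self-Training for Gradual Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Self-training can follow a slowly drifting distribution without new labels. Kumar, Ma, and Liang proved this in a margin setting and in a Gaussian setting, and we give elementary proofs of both theorems at full strength. In the margin setting, one observation replaces symmetrization, Talagrand's contraction lemma, and Rademacher complexity: adding a point to the sample cannot lower the margin that the best-fitting model gives to that point. Our proof covers the unrestricted intercept, which the original statement allows but the original proof does not handle, and it improves the sampling term. In the Gaussian setting, a one-dimensional calculation replaces a $d$-dimensional reflection argument and finds all global minimizers of the unlabeled loss.
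\end{abstract}

\section{Introduction}

A deployed classifier loses accuracy as its inputs drift, and new labels are often expensive. Gradual self-training labels each new batch of data with the current model and then refits the model to those labels. The concern is that its mistakes may reinforce themselves.

Kumar, Ma, and Liang~\cite{kml} controlled this effect. Their main result (Theorem~3.2 there) bounds the ramp loss of a regularized linear model after one small shift and one round of self-training. The main theorem of their Gaussian analysis (Theorem~4.1 there) says that local minimization of an unlabeled loss tracks the optimal direction exactly. In this paper, \emph{we prove both theorems by elementary arguments, with no added assumptions and no loss in the constants}. Beyond basic probability, the only result we quote is McDiarmid's inequality.

\textbf{Our results}: The margin theorem has an easy part and a hard part. The easy part says that most pseudolabels are correct, and we keep the argument of~\cite{kml} for it. The hard part says that fitting $n$ pseudolabels is nearly as good as fitting infinitely many. For this, \cite{kml} quotes three results from the theory of Rademacher complexity. We instead compare the best model on $k$ points with the best model on $k-1$ points, and average over a Poisson number of points. For models without an intercept, only a variance calculation and McDiarmid's inequality remain.

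The theorem as stated also allows an arbitrary intercept. Here the original proof has a gap, because the Rademacher complexity that it bounds is infinite (Example~\ref{ex:gap}). About half of our proof is spent closing this gap. We recover the stated bound, and the term $4BR$ in it improves to $\min\{4BR,\,2BR+1\}$.

In the Gaussian setting, the unlabeled loss depends on a classifier only through the absolute value of one Gaussian variable. Differentiating its distribution function once gives the theorem.

\section{Setup}

We use the notation of~\cite{kml}. Norms are Euclidean, and $m_+=\max(m,0)$.

\textbf{Distributions:} A domain is a distribution of $(X,Y)\in\R^d\times\{-1,1\}$. The distance between two domains is
\[
\rho(P,Q)=\max_{y=\pm1}W_\infty(P_{X\mid Y=y},Q_{X\mid Y=y}).
\]
Here $W_\infty$ is the infimum of $\sup_x\|F(x)-x\|$ over maps $F$ that push the first measure to the second.

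\textbf{Models and objectives:} Let $\Theta_R=\{(w,b):\|w\|\le R,\ b\in\R\}$ and $M_{w,b}(x)=w^\top x+b$. With $\sign(0)=1$ and the ramp function $r(m)=\min((1-m)_+,1)$, define
\[
\Err(\theta,P)=P(\sign M_\theta(X)\ne Y),\qquad L_r(\theta,P)=\E_P\,r(YM_\theta(X)).
\]

\textbf{Self-training:} Given a model $\theta$ and unlabeled points $S$, self-training returns any element of
\[
\ST(\theta,S)=\argmin_{\eta\in\Theta_R}\sum_{x\in S}r\big(\sign(M_\theta(x))\,M_\eta(x)\big).
\]

\section{Theory for the margin setting}\label{sec:margin}

We explain why the intercept needs attention, state the theorem, and sketch the argument. The full proof is in Appendix~\ref{app:margin}.

\subsection{Assumptions}\label{sec:assumptions}

The assumptions on the old domain $P$ and the new domain $Q$ are those of~\cite{kml}.

\textbf{Gradual shift:} $\rho(P,Q)\le\rho<1/R$.

\textbf{Bounded data:} $\E_P\|X\|^2\le B^2$ and $\E_Q\|X\|^2\le B^2$.

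\textbf{No label shift:} $Y$ has the same distribution under $P$ and $Q$.

\subsection{The intercept: the standard bound fails}

The Rademacher complexity of a class $\cF$ is $\E\sup_{f\in\cF}\frac1n\sum_i\sigma_if(X_i,Y_i)$, where the $\sigma_i$ are independent uniform signs. The proof of Lemma~A.1 in~\cite{kml} bounds this quantity by $BR/\sqrt n$, first for the margins and then for the losses. Both bounds hold when $b=0$, but neither holds on $\Theta_R$.

\begin{example}\label{ex:gap}
Let $X=0$ and $Y=1$ almost surely, so that every $B>0$ is admissible. The margins $yM_\theta(x)$ range over all real constants, so their Rademacher complexity is infinite. The losses range over all constants in $[0,1]$, so their complexity is $\frac1n\E(\sum_i\sigma_i)_+$. This exceeds $BR/\sqrt n$ when $B$ is small.
\end{example}

\subsection{The error bound for self-training}

The theorem is nevertheless true as stated. Replacing $C$ by $4BR$ below gives Theorem~3.2 of~\cite{kml}.

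\newcommand{\marginText}{%
Let $P,Q$ satisfy the assumptions of Section~\ref{sec:assumptions}. Fix $\theta\in\Theta_R$ and $\delta\in(0,1)$, and let $S$ consist of $n$ independent unlabeled samples from $Q$. Put $\alpha^*=\min_{\eta\in\Theta_R}L_r(\eta,Q)$ and $C=\min\{4BR,\,2BR+1\}$. With probability at least $1-\delta$, every $\theta'\in\ST(\theta,S)$ satisfies
\[
L_r(\theta',Q)\le\frac{2}{1-\rho R}\,L_r(\theta,P)+\alpha^*+\frac{C+\sqrt{2\log(2/\delta)}}{\sqrt n}.
\]}

\begin{theorem}\label{thm:margin}
\marginText
\end{theorem}

Here is the idea. Write $g=1-r$ for the \emph{gain}, and consider the model whose gain on the sample most exceeds its expected gain. When a point joins the sample, this model can only change in that point's favor, so the point's margin does not fall. Since $g$ is $1$-Lipschitz, the point's gain rises by no more than its margin does.

When the sample size is Poisson, the expected rise at an added point equals the expected amount of overfitting. So the gain overfits by no more than the margin. The margin is linear in $w$, so its overfitting is bounded by a standard deviation, namely $BR/\sqrt n$.

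For the intercept, note that the loss at $x$ stops changing once $|b|$ exceeds $1+R\|x\|$. We may therefore clip $b$ separately at each point, and the clipped intercept costs only the maximum of a random walk.

\section{Theory for the Gaussian setting}\label{sec:gauss}

\subsection{Setting}\label{sec:gsetting}

Suppose $P_t(X\mid Y=y)=\mathcal N(y\mu_t,\sigma_t^2I)$, where $\sigma_t>0$, $\|\mu_t\|\ge B>0$, and $\|\mu_{t+1}-\mu_t\|\le B/4$. Let $\phi:\R\to[0,\infty)$ be continuous, non-increasing, and strictly decreasing on $[0,1]$. The unlabeled loss is $U(w,P)=\E_P\,\phi(|w^\top X|)$, and the algorithm sets
\begin{equation}\label{eq:update}
w_t=\argmin_{\|w\|\le1,\ \|w-w_{t-1}\|\le1/2}U(w,P_t).
\end{equation}

\subsection{Analysis}

Write $w^*(\mu)=\mu/\|\mu\|$. The following is Theorem~4.1 of~\cite{kml}.

\newcommand{\gaussText}{%
In the setting of Section~\ref{sec:gsetting}, if $\|w_0-w^*(\mu_0)\|\le1/4$, then $w_t=w^*(\mu_t)$ for every $t\ge1$.}

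\begin{theorem}\label{thm:gauss}
\gaussText
\end{theorem}

A Gaussian puts less mass on $[-s,s]$ as its mean moves away from zero. It follows that $\pm w^*(\mu_t)$ minimize $P_t(|w^\top X|\le s)$ over the unit ball for all $s$ at once, so they minimize $U$. The constraint in~\eqref{eq:update} only selects the sign. Appendix~\ref{app:gauss} gives the details.

\section{Related work}

\textbf{Gradual domain adaptation.} Both theorems are due to Kumar, Ma, and Liang~\cite{kml}, whose proofs are the closest to ours and the simplest we know of. Step~1 of our proof of Theorem~\ref{thm:margin} is their argument in condensed form, and the induction in Theorem~\ref{thm:gauss} is also theirs. Wang et al.~\cite{wang} and He et al.~\cite{he} obtain bounds that grow linearly in the number of domains. Those bounds contain an additive Wasserstein term even when the initial loss is zero, so they do not imply Theorem~\ref{thm:margin}.

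\textbf{Contraction and stability.} The usual way to remove a Lipschitz loss is symmetrization followed by contraction~\cite{lt}, which loses a factor of two. Khribch and Ch\'erief-Abdellatif~\cite{khribch} avoid symmetrization for coefficients with a given tail bound, using the convex order. Our Lemma~\ref{lem:add} uses monotonicity instead. We do not know an earlier statement of it, but its ingredients are known. The effect of a training point on its own loss is a basic observation in stability theory~\cite{mukherjee}. Poissonization is a standard device, and our summation over sample sizes is a case of the Mecke equation~\cite{last}.

\textbf{Intercepts.} Hanneke and Kontorovich~\cite{hk} show that treating the intercept directly gives better bounds for support vector machines than reducing to the homogeneous case. The maximal inequality in Lemma~\ref{lem:clip} is classical (compare~\cite{ds}), and we prove it with Lindley's recursion from queueing theory.

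\textbf{Gaussian mixtures.} Self-training on such mixtures is also studied in~\cite{oymak,frei}. The monotonicity used in Lemma~\ref{lem:gauss} is the one-dimensional case of Anderson's inequality~\cite{anderson}.

\appendix

\section{Proofs for Section~\ref{sec:margin}}\label{app:margin}

\begin{restateMargin}
\marginText
\end{restateMargin}

Put $\kappa=BR$ and $g(m)=1-r(m)=\min(m_+,1)$. For a point $z=(x,y)$, let $a=R\|x\|$, and let $\one_\pm$ be the indicator of $y=\pm1$. Let $Z_1,Z_2,\dots$ be independent samples from a distribution $D$. We write $Df=\E f(Z_1)$ and $\hat Df=\frac1n\sum_{i\le n}f(Z_i)$. We assume $Da^2\le\kappa^2$ and set $p=D\one_+$.

Let $N$ be an independent Poisson variable with mean $n$, and define
\[
\nu(f)=\sum_{i\le N}f(Z_i)-nDf.
\]
As for any Poisson sample, $\nu(f)$ has mean zero and variance $nDf^2$, and functions with disjoint supports give independent variables~\cite{last}.

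The first lemma is the main step. It removes $g$ by adding one point to the sample.

\begin{lemma}[Adding one point]\label{lem:add}
For every finite nonempty set $\cF$ of integrable functions,
\[
\Big(n-\frac{\sqrt n}{2}\Big)\,\E\max_{f\in\cF}(\hat D-D)(g\circ f)\ \le\ \E\max_{f\in\cF}\nu(g\circ f)\ \le\ \E\max_{f\in\cF}\nu(f).
\]
\end{lemma}

\begin{proof}
Break all ties by a fixed ordering of $\cF$.

Let $\hat f$ attain the leftmost maximum, and let $m\ge0$ be the mean of that maximum. The variable $g(\hat f(Z_i))-D(g\circ\hat f)$ has mean $m$ for $i\le n$, by symmetry, and mean $0$ for $i>n$. Since $N$ is independent and $\E N=n$, we get $\E\,\nu(g\circ\hat f)=m\,\E\min(N,n)$. The first inequality follows because $\E\min(N,n)=n-\frac12\E|N-n|\ge n-\frac12\sqrt n$.

For the second, let $f_k$ maximize $J_k(f)=\sum_{i\le k}g(f(Z_i))-nD(g\circ f)$. Then
\[
J_k(f_k)\ge J_k(f_{k-1})\quad\text{and}\quad J_{k-1}(f_{k-1})\ge J_{k-1}(f_k).
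\]
If $f_k\ne f_{k-1}$, the tie-breaking rule makes one of these strict, and adding them gives $g(f_k(Z_k))>g(f_{k-1}(Z_k))$. As $g$ is non-decreasing, in all cases $f_k(Z_k)\ge f_{k-1}(Z_k)$.

The function $\psi(u)=u-g(u)$ is also non-decreasing. By symmetry, and since $Z_k$ is independent of $f_{k-1}$,
\[
\E\sum_{i\le k}\psi(f_k(Z_i))=k\,\E\,\psi(f_k(Z_k))\ge k\,\E\,D(\psi\circ f_{k-1}).
\]
Multiply by $\Prob(N=k)$ and sum over $k\ge1$, using $k\Prob(N=k)=n\Prob(N=k-1)$. The result is $\E\,\nu(\psi\circ f_N)\ge0$, that is, $\E\,\nu(g\circ f_N)\le\E\,\nu(f_N)$. Since $f_N$ maximizes $\nu(g\circ f)$, this proves the second inequality.
\end{proof}

The linear part of the margin is controlled by a variance calculation. Applying $\nu$ to each coordinate,
\begin{equation}\label{eq:linear}
\E\sup_{\|w\|\le R}\nu(yw^\top x)=R\,\E\|\nu(yx)\|\le R\sqrt{nD\|x\|^2}\le\kappa\sqrt n.
\end{equation}
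Without an intercept, Lemma~\ref{lem:add} and~\eqref{eq:linear} already bound the expected overfitting by $2\kappa/\sqrt n$, which is all that the final proof needs. The next three lemmas are there only to handle the intercept.

For a model $\eta=(w,b)\in\Theta_R$ with $b\ge0$, define the clipped margin
\begin{equation}\label{eq:clipped}
f_\eta=yw^\top x+y\min(b,\,a+\one_+)=yw^\top x+u_\eta\one_++\tau_b,
\end{equation}
where
\[
u_\eta=\min(b,1),\qquad \tau_b=\min((b-1)_+,a)\,\one_+-\min(b,a)\,\one_-.
\]
Clipping does not change the gain: $g\circ f_\eta=g(yM_\eta(x))$. Indeed, $|w^\top x|\le a$, so when $b>a+\one_+$ both margins are at least $1$ if $y=1$, and both are at most $0$ if $y=-1$.

\begin{lemma}[Clipped intercept]\label{lem:clip}
$\E\sup_{b\ge0}\nu(\tau_b)\le\kappa\sqrt n$.
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_k$ be independent and centered. Put $V_{k+1}=0$ and $V_j=(\xi_j+V_{j+1})_+$. Then $V_1$ is the largest partial sum, including the empty one, and $\E V_j^2\le\E\xi_j^2+\E V_{j+1}^2$. Hence
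\begin{equation}\label{eq:max}
\E\Big(\max_{0\le j\le k}(\xi_1+\dots+\xi_j)\Big)^2\le\sum_j\E\xi_j^2.
\end{equation}

Split $a=c+c'$, where $c'=\min(a,1)\one_-$, and set
\[
K=\sup_{t\ge0}\nu\big(yc\,\one[c\le t]\big),\qquad K'=\sup_{t\ge0}\nu\big(c'\,\one[c'>t]\big).
\]
Both processes are right-continuous and have independent centered increments. The first vanishes at $t=0$, and the second vanishes for $t\ge1$. Apply~\eqref{eq:max} on finite grids that increase to a dense set, running the second process backwards. This gives $\E K^2\le nDc^2$ and $\E K'^2\le nDc'^2$.

By the definition of $\tau_b$,
\[
\tau_b-\tau_1=
\begin{cases}
y\min(b-1,c)=\int_0^1 yc\,\one[c\le(b-1)/s]\,ds, & b\ge1,\\[3pt]
(c'-b)_+=\int_0^1 c'\,\one[c'>b/s]\,ds, & 0\le b\le1.
\end{cases}
\]
So $\nu(\tau_b)\le\nu(\tau_1)+\max(K,K')$ for all $b\ge0$. The right side has mean at most $(\E K^2+\E K'^2)^{1/2}$, which is at most $\kappa\sqrt n$ because $c^2+c'^2\le a^2$.
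\end{proof}

We next bound how good a poor model can look on the sample. Let $G(\eta)$ and $\hat G(\eta)$ be the means of $g(yM_\eta(x))$ under $D$ and $\hat D$. Fix a number $\gamma$ and a nonempty set $\cH\subseteq\Theta_R$ of models with $b\ge0$ and $G(\eta)\le\gamma$. Put
\[
A=\E\sup_{\eta\in\cH}\hat G(\eta)-\gamma.
\]
Since $\hat G$ is continuous in $\eta$, the supremum can be taken over a countable dense subset of $\cH$. By monotone convergence, it suffices to prove the next two lemmas for finite $\cH$.

\begin{lemma}[Expected overfitting]\label{lem:mean}
$(\sqrt n-\frac12)A\le2\kappa+\frac12\sqrt p$. In particular, $\sqrt n\,A\le2\kappa+1$.
\end{lemma}

\begin{proof}
Each $g\circ f_\eta$ has mean at most $\gamma$, so Lemma~\ref{lem:add} gives $(n-\frac12\sqrt n)A\le\E\max_\eta\nu(f_\eta)$. The first and last terms on the right of~\eqref{eq:clipped} contribute at most $\kappa\sqrt n$ each, by~\eqref{eq:linear} and Lemma~\ref{lem:clip}. If the coefficients $u_\eta$ lie in an interval of length $\ell$, the middle term contributes at most $\frac\ell2\E|\nu(\one_+)|\le\frac\ell2\sqrt{np}$. Thus
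\begin{equation}\label{eq:window}
\big(\sqrt n-\tfrac12\big)A\le2\kappa+\tfrac12\ell\sqrt p.
\end{equation}
Take $\ell=1$. The second claim follows from $A\le1$ and $p\le1$.
\end{proof}

When $\kappa\ge1/2$, this is already at most the $4\kappa$ stated in~\cite{kml}. The last lemma obtains $4\kappa$ for smaller $\kappa$ too. We will see that its hypothesis holds whenever the theorem is not trivial.

\begin{lemma}[Small $\kappa$]\label{lem:small}
Let $h=1/\sqrt n$ and $q=\min(p,1-p)$. If $(1+h)\sqrt q\le2\kappa(1+\sqrt q)$, then $\sqrt n\,A\le4\kappa$.
\end{lemma}

\begin{proof}
Since $g$ is nonnegative and $1$-Lipschitz, and $g(yb)=u_\eta\one_+$,
\[
(u_\eta-a)\one_+\le g\circ f_\eta\le u_\eta\one_++a.
\]
Let $u_1=\max_{\eta\in\cH}u_\eta$ and $\Delta=\kappa\sqrt{1+3p}$. By Cauchy--Schwarz, $D(a+a\one_+)\le\Delta$, so the lower bound gives
\begin{equation}\label{eq:top}
pu_1+Da\le\gamma+\Delta.
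\end{equation}
The upper bound then gives $A\le\Delta\le2\kappa$. This settles $n\le4$, so assume $h\le1/2$.

\textbf{Case 1 ($p<1/4$)}: Here $q=p$, so the hypothesis gives $\sqrt p\le3\kappa/(1+h)\le4\kappa(1-h)$. By Lemma~\ref{lem:mean},
\[
(1-h/2)\sqrt n\,A\le2\kappa+2\kappa(1-h)=4\kappa(1-h/2).
\]

\textbf{Case 2 ($p\ge1/4$)}: Put $u_0=u_1-\Delta/p$, and replace $u_\eta$ by $\max(u_\eta,u_0)$ on the right of~\eqref{eq:clipped}. This can only increase $g\circ f_\eta$. If $f_\eta$ changes, then $0\le b<u_0\le1$ and $\tau_b\le0$. The new $g\circ f_\eta$ is then at most $u_0\one_++a$, whose mean is at most $\gamma$ by~\eqref{eq:top}.

The proof of~\eqref{eq:window} therefore applies to the new functions, with $\ell=\Delta/p$. Together with $A\le\Delta$, it gives
\[
\sqrt n\,A\le2\kappa+\frac\kappa2\sqrt{1+3p}\,\Big(1+\frac1{\sqrt p}\Big)\le4\kappa.
\]
For the last step, put $s=\sqrt p$. The function $(1+s)\sqrt{1+3s^2}-4s$ is convex on $[\frac12,1]$, and its values at the endpoints are $\frac34\sqrt7-2<0$ and $0$.
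\end{proof}

We finish with McDiarmid's inequality~\cite{mcd}: if a function $\Phi$ of $n$ independent variables changes by at most $c$ when any one of them changes, then $\Prob(\Phi\ge\E\Phi+t)\le\exp(-2t^2/(nc^2))$ for $t>0$.

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Let $D$ be the law of $(X,\sign M_\theta(X))$ for $X\sim Q$, so that $\theta'$ maximizes $\hat G$. Let $\theta^*$ attain $\alpha^*$, and put $\epsilon=(C+\sqrt{2\log(2/\delta)})/\sqrt n$.

\textbf{Step 1 (Pseudolabels)}: Fix $\rho'\in(\rho,1/R)$. Transporting each class separately couples $(X,Y)\sim P$ and $(X',Y)\sim Q$ with $\|X-X'\|\le\rho'$. If $\theta$ misclassifies $(X',Y)$, then $YM_\theta(X)\le\rho'R$, so $r(YM_\theta(X))\ge1-\rho'R$. Taking expectations and letting $\rho'\downarrow\rho$ gives
\[
\Err(\theta,Q)\le\frac{L_r(\theta,P)}{1-\rho R}.
\]
Since $0\le r\le1$, every model $\eta$ has $|L_r(\eta,Q)-L_r(\eta,D)|\le\Err(\theta,Q)$. Apply this to $\theta'$ and $\theta^*$, and recall that $G(\eta)=1-L_r(\eta,D)$. It remains to show that, with probability at least $1-\delta$,
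\[
G(\theta')\ge\gamma:=G(\theta^*)-\epsilon.
\]

\textbf{Step 2 (Hypothesis of Lemma~\ref{lem:small})}: Write $\theta=(w_\theta,b_\theta)$. Since $\epsilon\ge h$ and $L_r\le1$, the theorem is trivial unless $2L_r(\theta,P)+h<1$. In that case,
\[
\tfrac12(1+h)<1-L_r(\theta,P)\le\E_P|M_\theta(X)|\le|b_\theta|+\kappa.
\]
A point receives the pseudolabel $-\sign(b_\theta)$ only if $a\ge|b_\theta|$, so $|b_\theta|\sqrt q\le\kappa$ by Markov's inequality. Multiplying the display by $2\sqrt q$ gives the hypothesis.

\textbf{Step 3 (Concentration)}: Let $\cH$ consist of all $\eta\in\Theta_R$ with $b\ge0$ and $G(\eta)<\gamma$. If it is nonempty, put $\Phi=\sup_{\eta\in\cH}\hat G(\eta)-\hat G(\theta^*)$. Lemmas~\ref{lem:mean} and~\ref{lem:small} give $A\le C/\sqrt n$, so
\[
\E\Phi=A-\epsilon\le-\sqrt{2\log(2/\delta)/n}.
\]
Changing one sample changes $\Phi$ by at most $2/n$, so McDiarmid's inequality gives $\Prob(\Phi\ge0)\le\delta/2$. When $\Phi<0$, no maximizer of $\hat G$ lies in $\cH$.

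For models with $b\le0$, replace $(y,w,b)$ by $(-y,-w,-b)$. This preserves $a$, $q$, and all margins, so the same bound holds. A union bound over the two signs completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:gauss}}\label{app:gauss}

We first find the global minimizers of the unlabeled loss.

\begin{lemma}\label{lem:gauss}
Let $P(X\mid Y=y)=\mathcal N(y\mu,\sigma^2I)$ with $\mu\ne0$ and $\sigma>0$. The minimizers of $U(w,P)$ over $\|w\|\le1$ are exactly $\pm w^*(\mu)$.
\end{lemma}

\begin{proof}
Let $\pi$ be the density of $\mathcal N(0,\sigma^2)$, and put $H(s,m)=\int_{-s}^s\pi(v-m)\,dv$. This is strictly increasing in $s>0$. It is strictly decreasing in $m\ge0$, because $\partial_mH=\pi(s+m)-\pi(s-m)<0$ for $s,m>0$.

Since $YX\sim\mathcal N(\mu,\sigma^2I)$, for $0<\|w\|\le1$ and $s>0$ we have
\[
P(|w^\top X|\le s)=H\Big(\frac{s}{\|w\|},\frac{|w^\top\mu|}{\|w\|}\Big)\ge H(s,\|\mu\|),
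\]
with equality exactly when $w=\pm w^*(\mu)$. For $w=0$, the probability is $1>H(s,\|\mu\|)$.

Let $\lambda$ be the Stieltjes measure of $-\phi$ on $(0,\infty)$. It is finite and nonzero, and $\phi(u)=\phi(\infty)+\int\one[u\le s]\,d\lambda(s)$ for $u\ge0$. Hence
\[
U(w,P)=\phi(\infty)+\int P(|w^\top X|\le s)\,d\lambda(s),
\]
and the claim follows.
\end{proof}

\begin{restateGauss}
\gaussText
\end{restateGauss}

\begin{proof}
Write $v_t=w^*(\mu_t)$. Expanding the squares shows that
\[
\|\mu_t-\mu_{t-1}\|^2=(\|\mu_t\|-\|\mu_{t-1}\|)^2+\|\mu_t\|\,\|\mu_{t-1}\|\,\|v_t-v_{t-1}\|^2,
\]
so $\|v_t-v_{t-1}\|\le1/4$. Suppose $\|w_{t-1}-v_{t-1}\|\le1/4$. Then $v_t$ is within $1/2$ of $w_{t-1}$, so it is feasible in~\eqref{eq:update}. The point $-v_t$ is at distance at least $3/2$ from $w_{t-1}$, so it is not feasible. By Lemma~\ref{lem:gauss}, $w_t=v_t$, and the theorem follows by induction.
\end{proof}

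\end{document}
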